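# Inferring on joint associations with a reference sample of square-root size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-mapping from summary statistics combines the marginal associations of a study of size $n_o$ with the linkage disequilibrium of a reference panel of size $n_r$. The panel adds an error of order $n_r^{-1/2}$, and it is generally accepted that it must therefore grow in proportion to the study. We show that this is not so under the coalescent with recombination. By reweighting the panel with the help of the study's allele frequencies at flanking SNPs, we recover the study's haplotype distribution in a region with error $n_r^{-1+o(1)}$. This holds for all positive mutation and recombination rates, and no estimator has a better exponent. Consequently, a panel of size $n_o^{1/2+\eta}$ adds no asymptotic variance to the estimated joint effects. For haploid data it reproduces full-data linear, logistic and post-selection inference. With a panel of size $n_o^{1/2-\eta}$, no estimator of the joint effects is $\sqrt{n_o}$-consistent.

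## 1 Introduction

Consider a phenotype measured on $n_o$ subjects, and the linear model

$$y_i=\beta_0+X_i'\beta+\epsilon_i,\qquad \mathbb E(\epsilon_i)=0,\quad \mathbb V(\epsilon_i)=\sigma^2. \tag{1}$$

Here $X_i$ holds the alleles of subject $i$ at $p$ single-nucleotide polymorphisms (SNPs), and the errors are i.i.d. and independent of the genotypes. Let $\hat\Sigma_o$ be the sample covariance matrix of the $X_i$, and let $S$ be the vector of sample covariances between the SNPs and $y$, both with divisor $n_o$. The least squares estimator is $\hat\beta=\hat\Sigma_o^{-1}S$.

A genome-wide association study (GWAS) publishes $S$, in the form of marginal regression coefficients. It usually withholds the genotypes, and with them the linkage disequilibrium (LD) matrix $\hat\Sigma_o$. Following Yang et al. (2012), analysts substitute the matrix $\hat\Sigma_r$ of a reference panel of size $n_r$ and compute

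$$\hat\beta_{mc}=\hat\Sigma_r^{-1}S. \tag{2}$$

How large must the panel be? Benner et al. (2017) found empirically that its size has to scale with that of the GWAS. Frostig and Heller (2022) derived the limiting distribution of the standardized version of (2). Its variance has an additional term of order $1/n_r+1/n_o$, so the inflation relative to full data grows like $n_o/n_r$. Ignoring this term produces false discoveries, and correcting for it costs power. For Gaussian covariates, Li, Cai and Li (2022, Theorem 3.2) proved that no estimator based on $S$ and $\hat\Sigma_r$ avoids a worst-case error of order $n_r^{-1/2}$. All three results point to a panel proportional to the study.

A GWAS can publish a second kind of marginal information, and many do: the frequency of every allele among its participants. Our goal is to determine the necessary panel size when these frequencies are used. We work under the standard model for a sample of chromosomes, the coalescent with recombination. The answer is $n_r=n_o^{1/2+o(1)}$.

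The form of our estimator is not new. It is a regression, or calibration, estimator in the sense of survey sampling (Deville and Särndal, 1992). In genetics the closest work is that of Wen and Stephens (2010), who impute untyped allele frequencies with linear predictors trained on a panel. Pasaniuc et al. (2014) do the same for association statistics. Regression on a growing number of control variates can beat the square-root rate, provided that the controls approximate the target well (Portier and Segers, 2019). For imputation from individual-level data, Jewett et al. (2012) related accuracy to panel size in a coalescent model.

What we add is a proof that flanking SNPs approximate every function of a local haplotype, that the approximation can be learned from the panel, and that the resulting exponent is optimal. The first point is not evident. When recombination is much more frequent than mutation, most recombinant haplotypes have no SNP that tags them. To our knowledge, no rate faster than $n_r^{-1/2}$ has been established for recovering the LD of a recombining region from summary data.

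In §2 we describe the model and the data. In §3 we state the main theorem and construct the estimator. In §4 we treat inference after selection, and in §5 we give the lower bound. §6 is a discussion. All proofs are in the supplementary material (SM).

## 2 Set-up and goal

Sample sizes count haploid sequences. Diploid subjects are treated in Corollary 3.2(c). The $n_o+n_r$ sequences of the study and the panel form one sample from the coalescent with recombination, with infinitely many sites (Hudson, 1983; Griffiths and Marjoram, 1997).

On a bounded interval $I$ of the real line, the model is a graph built backwards in time from one lineage per sequence.

- Each pair of lineages coalesces at rate 1.
- Each lineage recombines at rate $\rho|I|/2$, with a breakpoint uniform on $I$. It then has two parents. One supplies the positions to the left of the breakpoint, and the other those to the right.
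- Each lineage mutates at rate $\theta|I|/2$, at a position uniform on $I$. The mutation is carried by the sequences that inherit that position from the lineage.

The model is exchangeable, translation invariant, and consistent under restriction to subintervals and subsamples. The rates $\theta,\rho>0$ are arbitrary constants. We choose the unit of length so that $\theta+\rho=1$.

A SNP is a mutation carried by some but not all of the $n_o+n_r$ sequences. SNP $j$ has position $s_j$, and $x_{ij}=1$ if sequence $i$ carries it, with $x_{ij}=0$ otherwise. The region of interest is $\mathcal R=[0,w]$, for a fixed $w>0$. The haplotype of a sequence is its list of alleles in $\mathcal R$. Let $P_o$ be the empirical distribution of haplotypes in the study.

The analyst has the positions of the SNPs, the panel sequences, and the reported allele frequencies

$$f_j=\bar x_{o,j}+\xi_j .$$

Here $\bar x_{o,j}$ is the frequency in the study and $\xi_j$ is a reporting error. Given the genotypes and phenotypes, the $\xi_j$ are uncorrelated, with mean zero and variance at most $\delta^2$. Exact reporting is the case $\delta=0$.

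The covariates in (1) are the SNPs of $\mathcal R$ with minor allele frequency at least 0.1 in the study. Going from left to right, we drop those that are affine combinations of earlier ones.

Regard the sample as the beginning of an infinite one. By de Finetti's theorem the haplotypes are then i.i.d. from a random law, which we call the population. This law is purely atomic, and almost surely no SNP has population minor allele frequency exactly 0.1. So with probability tending to one, the covariates are a finite set of SNPs determined by the population, with nonsingular covariance matrix $\Sigma$. The vector $\beta$ does not change with the sample sizes.

Since $\hat\Sigma_o$ is a function of $P_o$, our goal is to estimate $P_o$. Throughout, $n_r\to\infty$ and $n_r\le n_o\le n_r^K$, for an arbitrary fixed $K$.

## 3 Inferring the joint effects in a pre-specified region

In §3.1 we construct a probability distribution $\tilde P$ on the haplotypes of the panel. It uses the panel and the frequencies $f_j$, and does not use the phenotype.

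**Theorem 3.1.** *For all $\theta,\rho,w>0$ and every $\varepsilon>0$,*

$$\Pr\left(\|\tilde P-P_o\|_1>n_r^{\varepsilon}\left(\frac1{n_r}+\delta\right)\right)\longrightarrow0 . \tag{3}$$

The proof is in SM §S1. Two features of the bound deserve mention. First, the reweighted panel is as accurate as an ordinary panel of size $n_r^{2-o(1)}$. Second, its target is the LD of the study itself, rather than the LD of the population.

Let $\tilde\Sigma$ be the covariance matrix of the covariates under $\tilde P$. We write $Pg$ for the mean of $g$ under $P$.

**Corollary 3.2.** *Suppose that $n_r\ge n_o^{1/2+\eta}$ for some $\eta>0$, and that $\delta\le1/n_r$.*

*(a) Quantitative phenotype. Under (1), the estimator $\tilde\beta=\tilde\Sigma^{-1}S$ satisfies $\sqrt{n_o}(\tilde\beta-\hat\beta)\to0$ in probability.*

*(b) Binary phenotype. Let $Z_i=(1,X_i')'$ and $\Pr(y_i=1\mid\text{genotypes})=\operatorname{expit}(Z_i'\beta)$, independently over $i$. Let $\hat\beta$ be the full-data maximum likelihood estimator. With probability tending to one, the equation*

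$$\tilde P\{Z\operatorname{expit}(Z'\tilde\beta)\}=n_o^{-1}\sum_iZ_iy_i$$

*has a unique solution, and $\sqrt{n_o}(\tilde\beta-\hat\beta)\to0$ in probability.*

*(c) Diploid subjects. Let the study consist of $N=n_o/2$ subjects who follow (1) with covariates $X_{2i-1}+X_{2i}$, and let $S$ be computed from them. Put $\Gamma=2\Sigma$ and $\tilde\beta=(2\tilde\Sigma)^{-1}S$. Then $\sqrt N(\tilde\beta-\beta)$ differs by $o_P(1)$ from a statistic that, given the population, converges in distribution to*

$$N_p\left(0,\ \sigma^2\Gamma^{-1}+\tfrac12\{(\beta'\Gamma\beta)\Gamma^{-1}+\beta\beta'\}\right). \tag{4}$$

See SM §S2. In (a) and (b) the usual full-data standard errors, computed from $\tilde P$, are asymptotically valid without correction. The variance in (4) involves neither $n_o/n_r$ nor fourth moments. It is at most $1/(1-h)$ times the full-data variance, where $h=\beta'\Gamma\beta/(\sigma^2+\beta'\Gamma\beta)$ is the heritability of the region.

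**Remark 1.** The right side of the equation in (b) is determined by the marginal odds ratios, the allele counts and the number of cases. Kundu, Tang and Chatterjee (2019) fit logistic models from such summaries and an unweighted reference sample. The point of (b) is that a small reweighted panel causes no first-order loss.

### 3.1 Estimating $P_o$

**Splitting the panel.** Let $n=\lfloor n_r/2\rfloor$, and let $T=\{1,\dots,n\}$ be the first half of the panel. Write $P_2$ and $\bar x_2$ for the empirical distribution and the allele frequencies of the other half.

**Choosing the blocks.** Put

$$\lambda=\log n,\qquad H=\lceil\lambda^{1/3}\rceil,\qquad A=\lfloor(n-1)^{1/H}\rfloor,\qquad L=A^H .$$

Then $L<n$, $L/n\to1$ and $A=n^{o(1)}$. Independently of everything else, draw $U$ uniformly from $\{u\in[0,L):u\bmod A^2<A^2/2\}$. The window is $W=[-U,L-U)$.

Split $W$ into $A$ equal intervals, called its children. Split these in the same way, and continue down to length $A^2$. All these intervals, including $W$, are called blocks, and those of length $A^2$ are bottom blocks. For large $n$ the region $\mathcal R$ lies in a single bottom block.

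**Fitting a ridge regression.** Let $g$ be a function of the haplotype, and let $a$ be a vector indexed by the SNPs in $W$. For each block $b$ define the residual

$$r_b(x)=g(x)1\{0\in b\}-\sum_{j:\,s_j\in b}a_jx_j .$$

The criterion is

$$F_g(a)=\|a\|^2+\sum_{b}\frac{|b|}{n}\sum_{i\in T}r_b(x_i)^2 . \tag{5}$$

For a haplotype $z$, let $1_z$ be its indicator and let $\hat a_z$ minimize $F_{1_z}$. The term $b=W$ is an ordinary least squares fit. The other terms penalize cancellation between distant SNPs, which a new recombination would destroy.

**Reweighting.** Set

$$P^\circ(z)=P_2(z)+\hat a_z'(f-\bar x_2). \tag{6}$$

This is zero when $z$ is absent from the panel. Finally, $\tilde P$ is the positive part of $P^\circ$, normalized to sum to one. If that part vanishes, take $\tilde P=P_2$.

### 3.2 Outline of the argument

The window holds about $\theta L\log n$ SNPs that vary in $T$. Add them to the regression from the youngest to the oldest. A SNP that is poorly predicted by its predecessors raises the log-determinant of the design by order $\log n$. This bookkeeping is familiar from sequential regression (Lai and Wei, 1982).

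On the other hand, each sequence is a mosaic of few pieces of the others, as in the model of Li and Stephens (2003). We prove a version of this property at all scales. It bounds the log-determinant by $o(L\log^2n)$, much as a short linear circuit bounds a determinant (Morgenstern, 1973). Hence most SNPs are well predicted.

Mutations fall on the genealogy at random, so most branches of the tree at position 0 are well predicted too, whether or not they carry a mutation. Uniform coalescence then lets us pass from most branches to all of them. Finally, the indicator of a haplotype is a signed sum of the indicators of $O_P(\log n)$ branches.

## 4 Inferring the joint effects after selection

Suppose that the region is analyzed only when $S\in\mathcal A$, for example when a tag SNP or an aggregate test is significant. With haploid data and Gaussian errors, the law of $S$ given the genotypes is

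$$\mathcal L=N_p(\hat\Sigma_o\beta,\ \sigma^2\hat\Sigma_o/n_o).$$

An analyst who treats the reweighted panel as the study works instead with

$$\tilde{\mathcal L}=N_p(\tilde\Sigma\beta,\ \sigma^2\tilde\Sigma/n_o).$$

**Corollary 4.1.** *Under the conditions of Corollary 3.2, for every fixed $k$,*

$$\sup_{\mathcal A:\ \mathcal L(\mathcal A)\ge n_o^{-k}}\ \big\|\mathcal L(\cdot\mid\mathcal A)-\tilde{\mathcal L}(\cdot\mid\mathcal A)\big\|_{TV}\longrightarrow0\quad\text{in probability.}$$

The proof is in SM §S2. Thus a procedure that controls a conditional error probability, or the conditional false discovery rate, in the working model controls it asymptotically in the true one. This covers the post-selection tests of Heller, Meir and Chatterjee (2019), run with $\tilde\Sigma$ and no variance correction. The selection event may be polynomially rare.

## 5 A lower bound on the size of the panel

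We now give the analyst the panel and the exact study allele counts on an arbitrarily long interval. The bound is proved under the same coalescent model as Theorem 3.1, and it applies to all estimators.

**Theorem 5.1.** *Let $\theta,\rho,w>0$.*

*(a) If $\varepsilon>0$ and $n_o\ge n_r^{1+\varepsilon}$, there is a $c>0$ such that every estimator $\check P$ based on these data satisfies*

$$\liminf\ \Pr\left(\|\check P-P_o\|_1\ge n_r^{-1-\varepsilon}/8\right)\ge c .$$

*(b) Suppose that $n_r\le n_o^{1/2-\eta}$ for some $\eta>0$. In model (1), let the errors be Gaussian and let $\beta\sim N_p(0,I)$ given the genotypes. There is a $c>0$ such that every estimator $\check\beta$ based on these data and on $S$ satisfies*

$$\liminf\ \Pr\left(\|\check\beta-\beta\|\ge n_o^{-1/2+\eta/2}\right)\ge c .$$

The proof, in SM §S3, moves the breakpoints of recombinations that the panel does not see. It does so in a way that preserves every allele count and changes the LD. By (a), the exponent in (3) cannot be improved. By (b) and Corollary 3.2, the critical exponent for the panel size is exactly $1/2$.

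## 6 Discussion

The variance inflation of order $n_o/n_r$ is not an intrinsic cost of working with summary data. Under the coalescent, allele frequencies together with a panel of size $n_o^{1/2+\eta}$ determine the study's LD accurately enough to remove it.

The results are asymptotic. The $o(1)$ that our proof gives in the exponent decays very slowly, and we have not studied the gain at realistic sample sizes. The block sizes in §3.1 were chosen for the proof.

The assumptions also matter. We use a neutral population of constant size, with uniform mutation and recombination rates. The panel must come from the same population as the study, be phased without error, and have known ancestral alleles. The frequencies must be those of the study participants, including for rare SNPs seen in the panel. They are needed over a window whose length grows with $n_r$.

Two questions remain open. One is the exact size of the factor $n_r^{o(1)}$, and its dependence on $\theta/\rho$. The other is whether the square-root law survives population structure, where reweighting might also correct a mismatch in ancestry between the panel and the study.

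## References

Benner, C., Havulinna, A. S., Järvelin, M.-R., Salomaa, V., Ripatti, S. and Pirinen, M. (2017). Prospects of fine-mapping trait-associated genomic regions by using summary statistics from genome-wide association studies. *Am. J. Hum. Genet.* 101, 539–551.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87, 376–382.

Ewens, W. J. (1972). The sampling theory of selectively neutral alleles. *Theor. Popul. Biol.* 3, 87–112.

Ford, K., Green, B. and Koukoulopoulos, D. (2023). Equal sums in random sets and the concentration of divisors. *Invent. Math.* 232, 1027–1160.

Frostig, T. and Heller, R. (2022). Inferring on joint associations from marginal associations and a reference sample. arXiv:2212.01809.

Griffiths, R. C. and Marjoram, P. (1997). An ancestral recombination graph. In *Progress in Population Genetics and Human Evolution*, 257–270. Springer.

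Heller, R., Meir, A. and Chatterjee, N. (2019). Post-selection estimation and testing following aggregate association tests. *J. R. Stat. Soc. B* 81, 547–573.

Hudson, R. R. (1983). Properties of a neutral allele model with intragenic recombination. *Theor. Popul. Biol.* 23, 183–201.

Jewett, E. M., Zawistowski, M., Rosenberg, N. A. and Zöllner, S. (2012). A coalescent model for genotype imputation. *Genetics* 191, 1239–1255.

Kingman, J. F. C. (1982). The coalescent. *Stochastic Process. Appl.* 13, 235–248.

Kundu, P., Tang, R. and Chatterjee, N. (2019). Generalized meta-analysis for multiple regression models across studies with disparate covariate information. *Biometrika* 106, 567–585.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 154–166.

Li, N. and Stephens, M. (2003). Modeling linkage disequilibrium and identifying recombination hotspots using single-nucleotide polymorphism data. *Genetics* 165, 2213–2233.

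Li, S., Cai, T. T. and Li, H. (2022). Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727.

Morgenstern, J. (1973). Note on a lower bound on the linear complexity of the fast Fourier transform. *J. ACM* 20, 305–306.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *C. R. Math.* 360, 1055–1063.

Pasaniuc, B. et al. (2014). Fast and accurate imputation of summary statistics enhances evidence of functional enrichment. *Bioinformatics* 30, 2906–2914.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56, 1168–1186.

Wen, X. and Stephens, M. (2010). Using linear predictors to impute allele frequencies from summary or pooled genotype data. *Ann. Appl. Stat.* 4, 1158–1182.

Yang, J. et al. (2012). Conditional and joint multiple-SNP analysis of GWAS summary statistics identifies additional variants influencing complex traits. *Nat. Genet.* 44, 369–375.

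# Supplementary material

## S1 Proof of Theorem 3.1

We take $n$ large throughout. Constants $C,c>0$ may depend on the fixed parameters. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly in $U$ and in the block concerned.

We begin with four standard facts.

**(B1) Trees.** Let $\Pi_s(t)$ be the partition of a sample according to the lineage that carries position $s$ at time $t$. Its sets, at any time, are the *clades* at $s$. Given the whole graph and its mutations up to time $t$, each pair of these sets merges at rate 1. So $\Pi_s$ is the coalescent of Kingman (1982).

While it has $k$ sets, their sizes in random order form a uniform composition of the sample size, independent of the holding times. The expected total branch length for $n$ sequences is $2\sum_{i<n}1/i$. The height $\tau_s$ satisfies $\mathbb Ee^{\tau_s/2}\le C$ for all sample sizes.

**(B2) Families.** For an interval $b$, follow the lineage that carries $b$ for a given sequence. *Kill* it at the first mutation or recombination located in $b$. Sequences killed together form a *$b$-family*, and they have the same alleles on $b$. The families of a subsample are the restrictions of those of the sample.

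The killing rate is $|b|/2$, so the families follow the sampling formula of Ewens (1972) with parameter $|b|$. In a sample of size $m$, their expected number is at most $1+|b|(1+\log m)$. If $|b|\ge1$, the expected number of families of size $k$ is at most $|b|/k$.

**(B3) Events on one sequence.** Fix a sequence. Consider the points $(s,t)$ at which the lineage carrying its position $s$ recombines with breakpoint $s$. Their compensator is deterministic, so they form a Poisson process of intensity $\rho/2$. Likewise, the mutations carried by the sequence form a Poisson process of intensity $\theta/2$, independent of the graph. Such a mutation is a SNP only if $t<\tau_s$.

By (B1), the number $\|x_i\|^2$ of SNPs in $W$ carried by sequence $i$ therefore satisfies

$$\mathbb E\|x_i\|^4\le CL^2. \tag{S1}$$

**(B4) Counting processes.** If $N$ has unit jumps and continuous compensator $\Lambda$, then $\exp\{N-(e-1)\Lambda\}$ is a supermartingale. Hence $\Pr(N\ge x,\ \Lambda\le y)\le e^{2y-x}$.

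The first two lemmas express the mosaic property.

**Lemma 1.** *Let $b$ be a block that is not a bottom block. Take a sample of $|b|+1$ sequences, labelled $0,\dots,|b|$. Outside a negligible event, there are at most $\lambda^8$ children $c$ of $b$ for which sequence 0 is alone in its $c$-family.*

**Lemma 2.** *Fix a set $V$ of $n-1$ or $n$ sequences, and a sequence $i\notin V$. Outside a negligible event, for all blocks $b$, all $g$ and all $a$,*

$$r_b(x_i)^2\le A^5\Big\{\|g\|_\infty^21\{0\in b\}+\sum_{j:\,s_j\in b}a_j^2+\sum_{c\subsetneq b}\frac{|c|}n\sum_{k\in V}r_c(x_k)^2\Big\},$$

*where $c$ ranges over blocks.*

For $s\in W$ and $D\subseteq T$, let $v(s,D)$ be the vector indexed by pairs $(b,i)$, with $b$ a block and $i\in T$, whose entries are

$$\sqrt{|b|/n}\;1\{s\in b\}\,1\{i\in D\}.$$

For a SNP $j$ in $W$, let $D_j$ be its set of carriers in $T$. Put $v_j=v(s_j,D_j)$ and $G=I+\sum_jv_jv_j'$.

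With $v_g=\sum_{i\in T}g(x_i)v(0,\{i\})$, the criterion (5) is $\|a\|^2+\|v_g-\sum_ja_jv_j\|^2$. Therefore

$$\min_aF_g(a)=v_g'G^{-1}v_g. \tag{S2}$$

**Lemma 3.** *$\mathbb E(\log\det G\mid U)\le CL\lambda^{5/3}$.*

**Lemma 4.** *For every $\varepsilon>0$, with probability tending to one, $v(0,D)'G^{-1}v(0,D)\le n^\varepsilon$ for all clades $D$ of $T$ at position 0.*

Let $\mathcal Z$ be the set of haplotypes among all $n_o+n_r$ sequences. Let $F_g^V$ be the criterion (5) with $V$ in place of $T$, keeping the divisor $n$. Define

$$\Phi(V)=\sum_{z\in\mathcal Z}\Big(1+\min_aF^V_{1_z}(a)\Big),\qquad \operatorname{Err}(x)=\sum_{z\in\mathcal Z}\big(1_z(x)-\hat a_z'x\big)^2 .$$

**Lemma 5.** *$\mathbb E\{\operatorname{Err}(x_{n+1})/\Phi(T)\}\le n^{-1+o(1)}$.*

The lemmas are proved in §S1.1–S1.5. We now derive the theorem from them.

*The criterion is small.* Each $\mathcal R$-family $e$ of $T$ is killed at a point of the tree at position 0, or on the lineage above its root. Let $D_e$ be the clade below that point, and let $e^+$ be the next such point above it. On the position-0 lineage of a sequence, the first of these points is that of its own family.

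Let $0\le g\le1$, and write $g_e$ for the value of $g$ on family $e$. Put $g_{e^+}=0$ if there is no next point. Telescoping along each lineage gives

$$g(x_i)=\sum_e(g_e-g_{e^+})1\{i\in D_e\},\qquad i\in T.$$

The coefficients are at most 1 in absolute value. By (B2), the number of families and $|\mathcal Z|$ are both $O_P(\lambda)$. Equation (S2), the triangle inequality and Lemma 4 now give

$$\Phi(T)=O_P(n^\varepsilon)\quad\text{for every }\varepsilon>0. \tag{S3}$$

*The estimation error.* Put $u_z(x)=1_z(x)-\hat a_z'x$. By (6),

$$P^\circ(z)-P_o(z)=(\bar u_{z,2}-\bar u_{z,o})+\hat a_z'\xi,$$

where the bars denote means over the second half of the panel and over the study.

Condition on $U$, on the sequences in $T$, and on the unordered collection of all other sequences. This fixes the SNPs, $\mathcal Z$, the $\hat a_z$ and $\Phi(T)$. The second half of the panel and the study are then a uniformly random split of that collection, and both have size at least $n$.

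By the variance formula for sampling without replacement, the conditional mean of $\sum_z(\bar u_{z,2}-\bar u_{z,o})^2$ is at most $4/n$ times the average of $\operatorname{Err}$ over the collection. The conditional mean of $\sum_z(\hat a_z'\xi)^2$ is at most $\delta^2\sum_z\|\hat a_z\|^2\le\delta^2\Phi(T)$. Exchangeability and Lemma 5 give

$$\mathbb E\left\{\|P^\circ-P_o\|_2^2/\Phi(T)\right\}\le n^{-2+o(1)}+2\delta^2 .$$

Now apply Markov's inequality, (S3), and $\|\cdot\|_1\le|\mathcal Z|^{1/2}\|\cdot\|_2$. This proves (3) for $P^\circ$. Taking the positive part does not increase the error, and normalizing at most doubles it. ∎

### S1.1 Proof of Lemma 1

Let $u=|b|/A\ge A^2$ be the length of a child. Put $t_0=\lambda/|b|$ and $t_1=1/(\lambda u)$.

*Step 1: many lineages are available for each child.* For a child $c$, let $k_c(t)$ be the number of lineages of sequences $1,\dots,|b|$ that have not been killed for $c$ by time $t$. This is a death process started at $|b|$, with rates $k(k-1+u)/2$.

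The time $\tau(k)$ at which it reaches $k$ is a sum of independent exponential variables. Uniformly over $\lambda u\le k\le2|b|/\lambda$, its mean is $(2+o(1))/k$. The second moments of the summands add up to at most $3/k^3$.

For independent nonnegative $Y_j$, the sum falls below its mean by $x$ with probability at most $\exp\{-x^2/(2\sum_j\mathbb EY_j^2)\}$. Thus $\Pr(\tau(k)\le1.7/k)\le e^{-k/150}$. Take a union bound over $k$ and $c$, and use $k=\lfloor1.6/t\rfloor$. Outside a negligible event,

$$k_c(t)\ge\frac3{2t}\quad\text{for all children }c\text{ and all }t\in[t_0,t_1]. \tag{S4}$$

*Step 2: no lineage carries much of sequence 0.* The recombination points of sequence 0 up to time $t$, as in (B3), cut $b$ into segments. Each segment is carried by a single lineage at time $t$. The expected number of points by time $t_1$ is at most $A/\lambda$. So outside a negligible event there are at most $A$ segments.

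For each $t^*=2^it_0\le t_1$, divide $b$ into cells of length $\lambda^2/(4t^*)$, with a shorter one left over. A full cell has no point by time $t^*$ with probability $e^{-\rho\lambda^2/8}$. So outside a negligible event, all segments at any time $t\in[t_0,t_1]$ have length at most $\lambda^2/t$.

Consider the number of segments minus the number of lineages that carry segments. It starts at zero. It increases only when two such lineages coalesce, and then by one. When there are at most $A$ segments, these coalescences have compensator at most $A^2t_1/2\le1$ at time $t_1$. By (B4), outside a negligible event no lineage carries more than $\lambda^2$ segments before $t_1$. Consequently,

$$\text{each lineage carries a length of at most }\lambda^4/t\text{ of sequence 0, for }t\in[t_0,t_1]. \tag{S5}$$

*Step 3: few children stay unmatched.* Call $c$ *open* at time $t$ if the lineage of sequence 0 for $c$ has neither been killed nor coalesced with one of the lineages counted by $k_c$. An open child closes by coalescence at rate $k_c(t)$, and by killing at rate $u/2$. Sequence 0 is alone in its $c$-family exactly when $c$ closes by killing.

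Let $M(t)$ be the number of open children, and let $Y(t)=tuM(t)/\lambda^4$. Start at $t_0$, where $Y\le1$, and stop at $t_1$ or when (S4) or (S5) first fails.

Between jumps, $Y$ grows at rate $Y/t$. Its jumps are downward. An event involves at most two lineages, so by (S5) the jumps have size at most 2. By (S4), they remove an expected amount of at least $3Y/(2t)$ per unit time.

For $0\le x\le2$ we have $1-e^{-x/3}\ge2x/9$. The drift of $e^{Y/3}$ is therefore at most

$$e^{Y/3}\left(\frac Y{3t}-\frac29\cdot\frac{3Y}{2t}\right)=0 .$$

By the maximal inequality for supermartingales, $Y$ reaches $\lambda^2$ with negligible probability. So outside a negligible event, $M(t)\le\lambda^6/(tu)$ on $[t_0,t_1]$.

In that case at most $\lambda^7$ children are open at $t_1$. The killings of open children occur one at a time, and up to $t_1$ their compensator is

$$\frac u2\int_0^{t_1}M(t)\,dt\le\frac\lambda2+\frac{\lambda^6}2\log\frac{t_1}{t_0}\le\lambda^7 .$$

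By (B4), outside a negligible event there are at most $\lambda^8/2$ of them. Adding the children still open at $t_1$ proves the lemma. ∎

### S1.2 Proof of Lemma 2

Call a block $c$ *common* if at least $n/(A^3|c|)$ members of $V$ belong to the $c$-family of $i$, and *rare* otherwise. The function $r_c$ is constant on $c$-families, because a block that contains 0 contains $\mathcal R$. So for a common block,

$$r_c(x_i)^2\le A^3\,\frac{|c|}n\sum_{k\in V}r_c(x_k)^2. \tag{S6}$$

Let $b$ be a block that is not a bottom block. Draw a uniformly random subset of $V$ of size $|b|$, which is possible since $L\le n-1$. For a rare child $c$, this subset meets the $c$-family of $i$ with probability at most

$$\frac{|b|}{n-1}\cdot\frac n{A^3|c|}\le\frac2{A^2}.$$

Hence, with conditional probability at least $1/2$, it meets this family for no rare child. By Lemma 1 and a union bound, outside a negligible event every block has at most $\lambda^8$ rare children.

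Next let $c$ be a bottom block. By (B3), the number of mutations of age at most $\lambda^2$ that $i$ carries in $c$ is Poisson with mean at most $A^2\lambda^2$. By (B1), the expected number of older SNPs that it carries in $c$ is at most $CA^2e^{-\lambda^2/2}$. So outside a negligible event, $i$ carries fewer than $A^3$ SNPs in every bottom block. The Cauchy–Schwarz inequality then gives

$$r_c(x_i)^2\le A^3\Big\{\|g\|_\infty^21\{0\in c\}+\sum_{j:\,s_j\in c}a_j^2\Big\}. \tag{S7}$$

This proves the claim for bottom blocks. For any other block $b$, split it into its children, and keep splitting each piece that is rare and is not a bottom block. At most $\lambda^{8H}\le A$ blocks are split. So $b$ is partitioned into at most $A^2$ proper sub-blocks, each satisfying (S6) or (S7). The residual $r_b$ is the sum of their residuals, and one more use of Cauchy–Schwarz completes the proof. ∎

### S1.3 Proof of Lemma 3

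Let $x_{i,b}$ be $x_i$ with the entries outside $b$ set to zero. Put $Q_1=I$ and

$$Q_h=Q_{h-1}+\sum_{b:\,|b|=A^h}\frac{|b|}n\sum_{i\in T}x_{i,b}x_{i,b}',\qquad 2\le h\le H.$$

The matrix $Q_H-I$ is the Gram matrix of the $v_j$, so $\det G=\det Q_H$.

Apply Lemma 2 with $g=0$ and $V=T\setminus\{i\}$, for each $i\in T$. Outside a negligible event, $(a'x_{i,b})^2\le A^5a'Q_{h-1}a$ for all $a$ whenever $|b|=A^h$. Equivalently, $x_{i,b}'Q_{h-1}^{-1}x_{i,b}\le A^5$.

Each $b$-family $D$ of $T$ contributes a matrix of rank one to $Q_h$. Add these matrices one at a time. The matrix determinant lemma gives

$$\log\det Q_h-\log\det Q_{h-1}\le\sum_{b:\,|b|=A^h}\ \sum_{D}\log\left(1+A^5\,\frac{|b||D|}n\right).$$

For $y\ge1$ we have $\log(1+A^5y)\le y\log(1+A^5)$. So the families with $|D|>n/|b|$ contribute at most $|b|\log(1+A^5)$ to the inner sum. By (B2), the expected contribution of the other families is at most

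$$\sum_{k\le n/|b|}\frac{|b|}k\log\left(1+A^5\frac{|b|k}n\right)\le|b|\int_0^{A^5}\frac{\log(1+y)}y\,dy\le C|b|\log^2A .$$

Summing over blocks and levels gives $CLH\log^2A\le CL\lambda^{5/3}$.

On the negligible event, use $\log\det G\le\sum_j\|v_j\|^2\le2\sum_{i\in T}\|x_i\|^2$. By (S1) and Cauchy–Schwarz, this event contributes $o(1)$. ∎

### S1.4 Proof of Lemma 4

Here $\Pi_s$ refers to the sample $T$. Let $G_t=I+\sum v_jv_j'$, summed over the mutations in $W$ of age at most $t$ that are carried by some but not all of $T$. This matrix is determined by $U$ and the history up to time $t$. It increases with $t$, and $G_t\preceq G$. Define

$$\gamma_t(s,D)=\|G_t^{-1/2}v(s,D)\| .$$

Fix an integer $q\ge2$. Call $D\in\Pi_s(t)$ *bad* if $\gamma_t(s,D)>n^{1/q}$. Let $B_s(t)$ be the number of bad sets when $|\Pi_s(t)|\ge2$, and zero otherwise.

*Step 1: few clades are bad.* For each $D\in\Pi_s(t)$, mutations with position $s$, age $t$ and carriers $D$ arrive with intensity $(\theta/2)\,ds\,dt$. If $D\ne T$, such a mutation raises $\log\det G_t$ by $\log(1+\gamma_{t-}(s,D)^2)$. For a bad set this is at least $2\lambda/q$. The compensation formula and Lemma 3 give

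$$\frac{\theta\lambda}q\,\mathbb E\int_W\int_0^\infty B_s(t)\,dt\,ds\le CL\lambda^{5/3}.$$

Translate the window to $[0,L)$. The translated genealogy is independent of $U$. Position 0 becomes $U$, whose density is at most $2/L$. Therefore

$$\mathbb E\int_0^\infty B_0(t)\,dt\le Cq\lambda^{2/3}. \tag{S8}$$

*Step 2: no clade is very bad.* Write $\gamma_D=\gamma_t(0,D)$, $k=|\Pi_0(t)|$ and $B=B_0(t)$. Consider the potential

$$\Psi(t)=n^2\lambda^q+\sum_{D\in\Pi_0(t)}\gamma_D^q .$$

At time 0 the sets are singletons, and $\gamma_D^2\le2L/n\le2$. So $\Psi(0)\le2n^2\lambda^q$.

Mutations can only decrease $\Psi$. When $D$ and $E$ merge, $\gamma_{D\cup E}\le\gamma_D+\gamma_E$. So $\Psi$ increases by at most $2^q(\gamma_D^{q-1}\gamma_E+\gamma_D\gamma_E^{q-1})$.

By (B1), each pair merges at rate 1, whatever the current values of the $\gamma_D$. While $k\ge2$, the upward jumps of $\log\Psi$ therefore accumulate at an expected rate of at most

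$$\frac{2^q}\Psi\Big(\sum_D\gamma_D\Big)\Big(\sum_D\gamma_D^{q-1}\Big). \tag{S9}$$

By Hölder's inequality,

$$\sum_D\gamma_D\le kn^{1/q}+B^{1-1/q}\Psi^{1/q},\qquad\sum_D\gamma_D^{q-1}\le k^{1/q}\Psi^{1-1/q}.$$

Since $\Psi^{1/q}\ge n^{2/q}\lambda$ and $B\le k\le n$, the rate (S9) is at most

$$2^q\left\{k/\lambda+k(B/k)^{1-1/q}\right\}\le2^q\left\{k/\lambda+\sqrt{kB}\right\}.$$

By (B1), $\mathbb E\int k\,1\{k\ge2\}\,dt\le3\lambda$. Combine this with (S8) through Cauchy–Schwarz. The expected sum of all upward jumps of $\log\Psi$ is at most

$$2^q\left\{3+(3Cq\lambda^{5/3})^{1/2}\right\}=o(\lambda).$$

By Markov's inequality, $\sup_t\Psi(t)\le n^3$ with probability tending to one. Every clade, including $T$ itself, belongs to $\Pi_0(t)$ for some $t$. On this event it satisfies

$$v(0,D)'G^{-1}v(0,D)\le\gamma_t(0,D)^2\le n^{6/q}.$$

Take $q\ge6/\varepsilon$. ∎

### S1.5 Proof of Lemma 5

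We use a leave-one-out argument of a standard kind; see, e.g., Mourtada and Rosasco (2022). Let $V=\{1,\dots,n+1\}$ and $V_i=V\setminus\{i\}$. Define

$$\phi_i(g,a)=\sum_b\frac{|b|}nr_b(x_i)^2,$$

so that $F_g^V=F_g^{V_i}+\phi_i$.

Let $\mathcal E$ be the event that the conclusion of Lemma 2 holds for every pair $(V_i,i)$. Its complement is negligible. Blocks of the same length are disjoint, and $|b|\le n$. So on $\mathcal E$,

$$\phi_i(g,a)\le\kappa\left\{\|g\|_\infty^2+F_g^{V_i}(a)\right\},\qquad\kappa=HA^5=n^{o(1)}. \tag{S10}$$

Evaluating (S10) at the minimizers for $V_i$ gives

$$\Phi(V)\le(1+\kappa)\Phi(V_i). \tag{S11}$$

Fix $g$, and let $a^*$ and $a^i$ minimize $F_g^V$ and $F_g^{V_i}$. Write

$$F_g^{V_i}(a)=\text{const}+(a-a^i)'Q(a-a^i),\qquad\phi_i(g,a)=\|u-Ba\|^2.$$

Inequality (S10) with $g=0$ says that $B'B\preceq\kappa Q$, so $\|BQ^{-1}B'\|\le\kappa$. The normal equation $Q(a^*-a^i)=B'(u-Ba^*)$ yields

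$$u-Ba^i=(I+BQ^{-1}B')(u-Ba^*).$$

Hence $\phi_i(g,a^i)\le(1+\kappa)^2\phi_i(g,a^*)$. Also $\sum_i\phi_i(g,a^*)\le\min_aF_g^V(a)$.

Sum over $g=1_z$ and use (S11). On $\mathcal E$,

$$\sum_{i\in V}\frac{\sum_z\phi_i(1_z,a_z^i)}{\Phi(V_i)}\le(1+\kappa)^3 .$$

The set of SNPs, the set $\mathcal Z$ and the event $\mathcal E$ are invariant under permutations of $V$. So the $n+1$ terms have the same expectation on $\mathcal E$. Keeping only the block $W$ shows that the term $i=n+1$ is at least $(L/n)\operatorname{Err}(x_{n+1})/\Phi(T)$. Thus

$$\mathbb E\left\{1_{\mathcal E}\operatorname{Err}(x_{n+1})/\Phi(T)\right\}\le(1+\kappa)^3/L=n^{-1+o(1)}.$$

Finally, Cauchy–Schwarz always gives $\operatorname{Err}(x)\le(1+\|x\|^2)\Phi(T)$. By (S1), the complement of $\mathcal E$ contributes $o(1/n)$. ∎

## S2 Proofs of Corollaries 3.2 and 4.1

The covariates are bounded and $p=O_P(1)$. Theorem 3.1 with a small $\varepsilon$ gives

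$$\|\tilde P-P_o\|_1+\|\tilde\Sigma-\hat\Sigma_o\|=O_P(n_o^{-1/2-\eta/2}). \tag{S12}$$

In particular, $\tilde\Sigma$ and $\hat\Sigma_o$ both converge in probability to the nonsingular matrix $\Sigma$.

*Corollary 3.2(a).* We have $\tilde\beta-\hat\beta=\tilde\Sigma^{-1}(\hat\Sigma_o-\tilde\Sigma)\hat\beta$ and $\hat\beta=O_P(1)$. Apply (S12).

*Corollary 3.2(b).* The map $m_P(b)=P\{Z\operatorname{expit}(Z'b)\}$ is the gradient of a convex function. Its Jacobian is continuous in $(P,b)$, and it is positive definite at the population and the true $\beta$. The estimator $\hat\beta$ is consistent. So the convex function corresponding to $\tilde P$ is strongly convex on a unit ball around $\hat\beta$, with a modulus bounded away from zero in probability.

The equation to be solved is $m_{\tilde P}(\tilde\beta)=m_{P_o}(\hat\beta)$, and

$$\|m_{\tilde P}(\hat\beta)-m_{P_o}(\hat\beta)\|\le\sqrt{p+1}\,\|\tilde P-P_o\|_1 .$$

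Hence, with probability tending to one, it has a unique solution. This solution lies within $O_P(\|\tilde P-P_o\|_1)$ of $\hat\beta$.

*Corollary 3.2(c).* Let $u_i$ and $u_i^*$ be the covariate vectors of the two sequences of subject $i$, centered at the population mean. The sample covariance matrix of the genotypes is

$$2\hat\Sigma_o+N^{-1}\sum_i\{u_i(u_i^*)'+u_i^*u_i'\}+O_P(N^{-1}).$$

By (S12),

$$\sqrt N(\tilde\beta-\beta)=\Gamma^{-1}N^{-1/2}\sum_i\left\{u_i(\beta'u_i^*)+u_i^*(\beta'u_i)+(u_i+u_i^*)\epsilon_i\right\}+o_P(1).$$

Given the population, the summands are i.i.d. with mean zero. Their covariance is $2(\beta'\Sigma\beta)\Sigma+2\Sigma\beta\beta'\Sigma+\sigma^2\Gamma$. The central limit theorem gives (4).

*Corollary 4.1.* Change to the coordinates $z=\sqrt{n_o}\,\hat\Sigma_o^{-1/2}(S-\hat\Sigma_o\beta)/\sigma$. Then $\mathcal L$ is standard normal. By (S12), the mean and covariance of $\tilde{\mathcal L}$ are within $O_P(n_o^{-\eta/2})$ of $0$ and $I$.

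The ratio of the two densities is therefore $1+o_P(1)$, uniformly on $\|z\|\le\log n_o$. With probability tending to one, both laws give the complement of this ball a mass of at most $\exp(-\tfrac14\log^2n_o)=o(n_o^{-k})$. So, uniformly over sets $\mathcal B$,

$$|\tilde{\mathcal L}(\mathcal B)-\mathcal L(\mathcal B)|\le o_P(1)\{\mathcal L(\mathcal B)+n_o^{-k}\}.$$

Apply this to $\mathcal A$ and to its subsets. ∎

## S3 Proof of Theorem 5.1

We construct two coalescent samples that produce the same data and have different LD. Write $m=n_r$ and

$$t_1=m^{-1-\varepsilon/4},\qquad k_0=n_om^{-1-\varepsilon}/2,\qquad I=[-d,w+d].$$

The constant $d\ge w$ is chosen in Step 3. We may assume that the observed interval contains $I$.

Consider the graph restricted to $I$. An *event* is a mutation or a recombination in this graph before time $t_1$. Its *size* is the number of sampled sequences below it.

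*Step 1: many recombinations are hidden from the panel.* Let $\mathcal E_1$ be the occurrence of all three of the following.

1. No event lies above another event, or above a panel sequence.
2. The lineages that emerge from events are distinct at time $t_1$.
3. At least $\frac15\rho d\varepsilon\log m$ recombination events have size at least $k_0$.

This depends only on the shape of the graph before $t_1$, and not on the positions of the events. We claim that $\liminf\Pr(\mathcal E_1)\ge1/3$.

Some panel sequence is killed for $I$ before $t_1$ with probability at most $m|I|t_1/2\to0$. Until the first violation of 1 or 2, each event kills an $I$-family. By (B2), with probability tending to one there are then at most $\log^2m$ emerging lineages. These undergo events, or coalesce with each other, at total rate $O(\log^4m)$. Since $t_1\log^4m\to0$, properties 1 and 2 hold with probability tending to one.

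For property 3, consider the tree at position 0 while it has $k$ lineages, for $m^{1+\varepsilon/2}<k\le m^{1+\varepsilon}$. The total length of this part has mean $\varepsilon\log m+o(1)$ and variance $o(1)$. The part ends at an expected time of $O(m^{-1-\varepsilon/2})=o(t_1)$.

In a uniform composition of $n_o+n_r$ into $k$ parts, a given part is below $k_0$ with probability at most $k_0k/(n_o+n_r)\le1/2$. So the fraction of the length that has at least $k_0$ descendants has mean at least $1/2$. It is thus at least $1/4$ with probability at least $1/3$. Given the tree, recombinations in $I$ fall on it as a Poisson process of rate $\rho|I|/2\ge\rho d$. The claim follows.

*Step 2: four dominant types.* The *type* of a lineage is the set of mutations that it carries in $I$. By the Markov property, the lineages present at $t_1$ form a fresh coalescent sample. Their types are i.i.d. from a random law $\mu$, independent of the graph before $t_1$.

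Let $\mathcal E_2$ be the following property of $\mu$. There are two sites $s_1<s_2$ in $\mathcal R$, and four types $z_{00},z_{01},z_{10},z_{11}$, such that:

- the types agree outside $s_1,s_2$, and have the indicated alleles there;
- each has mass at least 0.2, and together they have mass at least 0.96.

We claim that $\Pr(\mathcal E_2)>0$. Take an infinite sample, and let $\tau$ be the time at which its tree at position 0 reaches four lineages. The four clade frequencies are uniform on the simplex and independent of $\tau$. Also, $\tau$ is arbitrarily small with positive probability. Given the tree, the expected fraction of sequences killed for $I$ before $\tau$ is at most $|I|\tau/2$.

So with positive probability, all four clades have frequency at least 0.24 and the killed fraction is at most 0.04. The other sequences have the types of the four lineages at time $\tau$.

These four lineages form a fresh sample. With positive probability their history is exactly the following. The first lineage recombines inside $\mathcal R$. Its left parent coalesces with the second lineage, and the result mutates in $\mathcal R$ to the left of the breakpoint. Its right parent coalesces with the third lineage, and the result mutates in $\mathcal R$ to the right of the breakpoint. Then all lineages coalesce. This produces the types 11, 10, 01 and 00, and proves the claim.

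*Step 3: free breakpoints.* On $\mathcal E_1\cap\mathcal E_2$, call a recombination event $e$ of size $k_e\ge k_0$ *free* if both of the following hold:

- its parents have types $z_{\alpha_e0}$ and $z_{\alpha_e1}$, in either order, for some $\alpha_e\in\{0,1\}$;
- its breakpoint lies in $(s_2-d,s_2+d)$.

Condition on $\mu$ and on the shape of the graph before $t_1$. By properties 1 and 2, the parents' types are i.i.d. from $\mu$. The recombination events of size at least $k_0$ are therefore free independently, each with probability at least $0.16\cdot2d/(2d+w)>0.1$.

Given also the set of free events, the $\alpha_e$ are independent Bernoulli variables. Both products $\mu(z_{\alpha0})\mu(z_{\alpha1})$ lie in $[0.04,0.09]$, so the Bernoulli parameter lies in $[1/4,3/4]$.

Since $n_o\le m^K$, we can fix $d$ so large that, with conditional probability tending to one, at least $\log_2(4n_o+4)$ events are free. Let $\mathcal E$ be the intersection of this occurrence with $\mathcal E_1\cap\mathcal E_2$. Its probability is bounded away from zero.

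*Step 4: resampling.* Let $\mathcal H$ record $\mu$, the set of free events, and the whole graph with its mutations on the observed interval, except for the breakpoints of the free events. Given $\mathcal H$, these breakpoints are independent and uniform on $(s_2-d,s_2+d)$.

The $k_e$ sequences below a free event all belong to the study. Their type is $z_{\alpha_e\zeta_e}$, where $\zeta_e$ is determined by the side of $s_2$ on which the breakpoint falls. So given $\mathcal H$, the $\zeta_e$ are independent fair bits.

No other allele depends on these breakpoints. Inside $I$ the two parents agree away from $s_2$. Outside $I$, the parent that supplies a position does not depend on where in $I$ the breakpoint lies. The data are therefore a function of $\mathcal H$ and of

$$Y=\sum_ek_e\zeta_e\in\{0,\dots,n_o\}.$$

On $\mathcal E$, draw $\zeta^*$ independently from the conditional law of $\zeta$ given $(\mathcal H,Y)$. Off $\mathcal E$, change nothing. This gives a second sample with the coalescent law and the same data. On $\mathcal E$,

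$$\Pr(\zeta^*=\zeta\mid\mathcal H)=\frac{\#\{\text{possible values of }Y\}}{2^{\#\{\text{free events}\}}}\le\frac14 .$$

This is a pigeonhole version of the equal subset sums studied by Ford, Green and Koukoulopoulos (2023).

In the two studies, the numbers of sequences carrying both mutations differ by

$$\Delta=\sum_ek_e\alpha_e(\zeta_e-\zeta_e^*).$$

The law of $(\zeta,\zeta^*)$ given $\mathcal H$ depends only on the sizes $k_e$. So under the conditioning of Step 3, the pair is independent of the $\alpha_e$.

If $\zeta_e\ne\zeta_e^*$, the two values of $\alpha_e$ give values of $\Delta$ that are $k_e\ge k_0$ apart. One of them is at least $k_0/2$ in absolute value. Hence

$$\Pr\left(|\Delta|/n_o\ge m^{-1-\varepsilon}/4\right)\ge\tfrac34\cdot\tfrac14\Pr(\mathcal E). \tag{S13}$$

An estimator returns the same value on both samples. On the occurrence in (S13), it errs by at least $m^{-1-\varepsilon}/8$ on one of them. The two samples have the same law, and this proves (a).

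*Step 5: the joint effects.* For (b), use the same construction with $\varepsilon=\eta/2$. Then $m^{-1-\varepsilon}\ge n_o^{-1/2+3\eta/4}$.

The fraction of the study killed for $I$ before $t_1$ tends to zero in probability. In particular, $\Delta/n_o\to0$ in probability. Two given sequences coalesce before $t_1$, without being killed, with probability at most $t_1$. By Chebyshev's inequality, the study frequencies of the four types therefore differ from their masses under $\mu$ by $o_P(1)$.

So on $\mathcal E$, up to probability $o(1)$, each of the four types has frequency at least 0.19 in both studies, and together they have frequency at least 0.95. The covariates are then exactly the two SNPs at $s_1$ and $s_2$. Their covariance matrices $\hat\Sigma_o$ and $\hat\Sigma_o^*$ have eigenvalues in $[0.19,1]$. They have the same diagonal, and their off-diagonal entries differ by $\Delta/n_o$.

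Given the genotypes, $S\sim N_2(0,\hat\Sigma_o^2+\sigma^2\hat\Sigma_o/n_o)$, and similarly for $S^*$. These laws are $o_P(1)$ apart in total variation. We can therefore couple $(\beta,S)$ and $(\beta^*,S^*)$ so that $S=S^*$ on $\mathcal E$, up to probability $o(1)$.

We have $\beta=\hat\Sigma_o^{-1}S+O_P(n_o^{-1/2})$, and similarly for $\beta^*$. Hence

$$\|\beta-\beta^*\|\ge\left\|\hat\Sigma_o^{-1}(\hat\Sigma_o^*-\hat\Sigma_o)(\hat\Sigma_o^*)^{-1}S\right\|-O_P(n_o^{-1/2})\ge\frac{|\Delta|}{n_o}\|S\|-O_P(n_o^{-1/2}).$$

Given both sets of genotypes, $\|S\|\ge0.1$ with probability at least $1/2$. By (S13), with probability bounded away from zero the two experiments produce identical data while $\|\beta-\beta^*\|\ge2n_o^{-1/2+\eta/2}$. Any estimator then errs by at least $n_o^{-1/2+\eta/2}$ in one of them, which proves (b). ∎
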